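# Exact Limits of Dynamic Sasvi: Minimax Safe Screening for Norm-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Sasvi encloses the dual solution of a norm-regularized least squares problem in a dome, and Dynamic EDPP relaxes the dome to a ball of radius $r$. In this paper, we ask how much better a rule can do with $k$ additional rounds of matrix-vector products. We first give an exact formula for the smallest radius $\rho_k$ that a deterministic rule can guarantee, for every $k\ge1$ and every primal-dual state. Near convergence it becomes $\rho_k^{-2}=r^{-2}+(1+o(1))k/\Gamma_*$, where $\Gamma_*$ is the squared penalty of the solution minus the squared norm of its fit. We then show that, for fixed $k$, the Dynamic Sasvi test is optimal up to $O(r^2)$. This holds against randomized rules that run coordinate descent, on Lasso instances with only $O(k)$ features. Finally, we give a closed-form rule that attains the asymptotic formula.

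## 1 Introduction

Safe screening discards features of a sparse model that are certified to vanish at the optimum (El Ghaoui et al., 2010). The certificate is usually a region containing the dual solution, and the methods have progressed by making this region smaller. Sasvi (Liu et al., 2014) and EDPP (Wang et al., 2015) build it from an exact solution for another regularization parameter. Gap Safe (Fercoq et al., 2015) builds it from an arbitrary primal-dual pair.

Yamada and Yamada (2021) introduced the Dynamic Sasvi dome, which lies inside the Gap Safe regions, and its smallest enclosing ball, Dynamic EDPP. For Lasso, the same dome was studied as the Hölder dome by Tran et al. (2022). The RYU framework (Tran et al., 2023) unifies the known safe balls and recovers Dynamic EDPP as its best rescaled member. These works compare particular regions with one another. They leave open whether a different rule, possibly several times more expensive, could do much better.

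In this paper, we answer this question by solving a minimax problem over all rules with a given number of additional products. The gains between successive safe regions are often constant factors, so a bound on the order of magnitude would not settle it. We therefore determine the value exactly.

**Contribution:**

- We determine the minimax radius after $k$ rounds for Lasso-like problems and for norm-regularized least squares (Theorem 1). For norms, the lower bound already holds for Lasso with unit-norm features.
- We show that $k$ randomized passes, which may be epochs of cyclic coordinate descent, improve the Dynamic Sasvi test by only $O(k^{3/2}r^2)$ in the worst case (Theorem 5 and Corollary 6).
- We give an explicit refinement of Dynamic EDPP whose gain is asymptotically optimal, including the constant (Theorem 7).

## 2 Preliminary

In this section, we recall the two regions and define the rules against which they are compared.

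### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projector onto a subspace $V$, and $t_+=\max(t,0)$. The columns $x_j$ of $X$ are called features.

### 2.2 Problem Formulation

A *Lasso-like problem* is

$$\underset{\beta\in\mathbb R^d}{\text{minimize}}\quad \tfrac12\|y-X\beta\|^2+g(\beta),$$

where $g$ is proper, lower semicontinuous, convex and positively homogeneous. We assume that $g(\beta)>0$ for $\beta\ne0$, so that $\{g\le1\}$ is compact. We absorb the regularization parameter into $y$ and normalize so that

$$\|X\beta\|\le g(\beta)\quad\text{for all }\beta. \tag{1}$$

For Lasso and non-negative Lasso, (1) means $\|x_j\|\le1$.

The dual solution $\hat\theta$ is the projection of $y$ onto $C=\{\theta\mid \langle\theta,X\beta\rangle\le g(\beta)\ \forall\beta\}$. A pair $(\hat\beta,\hat\theta)$ is optimal if and only if

$$\hat\theta\in C,\qquad X\hat\beta=y-\hat\theta,\qquad g(\hat\beta)=\langle\hat\theta,X\hat\beta\rangle. \tag{2}$$

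Define

$$h(\theta)=\langle y-\theta,\theta\rangle,\qquad \Gamma(\theta)=h(\theta)^2-\|y-\theta\|^2 .$$

By (2), $h(\hat\theta)=g(\hat\beta)$ and $\Gamma(\hat\theta)=g(\hat\beta)^2-\|X\hat\beta\|^2=:\Gamma_*\ge0$. For Lasso, $\Gamma_*>0$ whenever the support contains two non-parallel features.

### 2.3 Dynamic Sasvi and Dynamic EDPP

Take $\tilde\beta\in\operatorname{dom}g$ and $\tilde\theta\in C$, and put $u=X\tilde\beta$ and $b=g(\tilde\beta)$. We assume $u\ne0$ and $n\ge4$. The Dynamic Sasvi dome is

$$\mathcal R^{\rm DS}=\{\theta\mid \langle y-\theta,\tilde\theta\rangle\le h(\theta),\ \langle u,\theta\rangle\le b\}.$$

The first constraint describes the ball with diameter $[\tilde\theta,y]$. We call its boundary *the sphere*. The Dynamic EDPP ball has center and radius given by

$$\theta_c=\tfrac12(\tilde\theta+y)-\alpha u,\qquad r^2=\tfrac14\|\tilde\theta-y\|^2-\alpha^2\|u\|^2,\qquad \alpha=\frac{(\frac12\langle\tilde\theta+y,u\rangle-b)_+}{\|u\|^2}.$$

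We use the following facts from Yamada and Yamada (2021, Section 4 and Appendix A):

- The dome contains $\hat\theta$ and is contained in this ball.
- The dome is contained in the Gap Safe Sphere, so $r\to0$ as the duality gap tends to zero.
- For every unit vector $e\perp u$, the points $\theta_c\pm re$ belong to the dome and lie on the sphere.

When $g$ is a norm, $(-\tilde\beta,-\tilde\theta)$ is also a feasible pair. Then $\hat\theta$ belongs to

$$\mathcal R^{\rm sym}=\{\theta\mid |\langle y-\theta,\tilde\theta\rangle|\le h(\theta),\ |\langle u,\theta\rangle|\le b\}.$$

### 2.4 Rules with Additional Products

We call $(y,u,b,\tilde\theta)$ the *state*. An instance $(X,g,\tilde\beta)$ satisfying the assumptions of Section 2.2 is *compatible* with the state if $X\tilde\beta=u$, $g(\tilde\beta)=b$ and $\tilde\theta\in C$. It may have any number of features and any number $n'\ge n$ of samples, with vectors of $\mathbb R^n$ extended by zeros. We consider only states that have a compatible instance in the class under study.

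A rule receives the state, $g$, $\tilde\beta$, $X^\top y$, $X^\top u$ and $X^\top\tilde\theta$. These are the quantities used by Dynamic Sasvi. In one *round*, the rule chooses $\beta$ and sees $X\beta$, and then chooses $\xi$ and sees $X^\top\xi$. All other computation is free.

After $k$ rounds the rule outputs a center $c$. The *minimax radius* is

$$\rho_k=\inf_{\text{deterministic rules}}\ \sup_{\text{compatible instances}}\|\hat\theta-c\|.$$

Sequential screening is included. Suppose that $\tilde\theta=y/\lambda_0-u$ and $\langle u,\tilde\theta\rangle=b$. By (2), $(\tilde\beta,\tilde\theta)$ then solves every compatible instance exactly at $\lambda_0$. Thus our results also apply to the original Sasvi and EDPP.

## 3 Minimax Radius for Lasso-like Problems

In this section, we compute $\rho_k$. Let $\mathcal R=\mathcal R^{\rm DS}$ for the class of all Lasso-like problems, and $\mathcal R=\mathcal R^{\rm sym}$ for the class in which $g$ is a norm. Put

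$$V_0=\operatorname{span}\{y,u,\tilde\theta\},\qquad \mathcal A=\{\theta\in\mathcal R\mid h(\theta)>\|y-\theta\|\}.$$

**Theorem 1 (Minimax radius).** *For both classes, every state and every $k\ge1$,*

$$\frac1{\rho_k^2}=\inf_{\theta\in\mathcal A\setminus V_0}\left\{\frac1{\operatorname{dist}(\theta,V_0)^2}+\frac k{\Gamma(\theta)}\right\}, \tag{3}$$

*where $\inf\emptyset=\infty$. The value is unchanged if the first class is restricted to non-negative Lasso, or the second to Lasso, with features of norm exactly one.*

The objective and constraints in (3) depend only on $P_{V_0}\theta$ and $\operatorname{dist}(\theta,V_0)$. Hence (3) is a problem in at most four variables. The last sentence of the theorem shows that knowing the feature norms does not help.

### 3.1 Lower Bound

Fix $\theta\in\mathcal A\setminus V_0$, and write $h=h(\theta)$, $w=P_{V_0}\theta$ and $\delta_0=\|\theta-w\|$. Choose $\kappa\in(0,1)$ such that $\Gamma_\kappa:=\kappa^2h^2-\|y-\theta\|^2>0$. For $1\le s\le k$, define positive numbers by

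$$\delta_s^{-2}=\delta_0^{-2}+s/\Gamma_\kappa,\qquad \gamma_s^2=\delta_{s-1}^2-\delta_s^2,\qquad m_s^2=\Gamma_\kappa+\delta_{s-1}^2 .$$

They satisfy $m_s\gamma_s=\delta_{s-1}^2$. Given orthonormal vectors $q_1,\dots,q_{k+1}\perp V_0$, set

$$v_s=y-w+\sum_{i\le s}\gamma_iq_i,\qquad a_s=\frac{v_{s-1}+m_sq_s}{h},\qquad a_{k+1}^\sigma=\frac{v_k+\sigma\delta_kq_{k+1}}{h}\quad(\sigma=\pm1). \tag{4}$$

Since $\|v_s\|^2=\|y-\theta\|^2-\delta_s^2$, we have $\|a_s\|=\kappa$ and $\|a^\sigma_{k+1}\|<\kappa$.

The next lemma forces a rule to discover these vectors one at a time, so that $\sigma$ remains hidden.

**Lemma 2.** *For every deterministic $k$-round rule there are $q_1,\dots,q_{k+1}$ and two matrices $X_{+1},X_{-1}$ with unit-norm columns that give the rule identical information when $\tilde\beta=(b/2,b/2,0,\dots,0)$. The columns of $X_\sigma$ form pairs $\bar x_j\pm\pi_j$, $j=0,\dots,M$, such that:*

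1. *$\bar x_0=u/b$, and every other $\bar x_j$ is an affine combination of $a_1,\dots,a_k,a^\sigma_{k+1}$;*
2. *some $\bar x_j$ equals $a^\sigma_{k+1}$;*
3. *every $\pi_j$ is orthogonal to $V_0$ and to $q_1,\dots,q_{k+1}$.*

Lemma 2 is proved in Appendix A.1.

**(Proof of the lower bound in Theorem 1)** Equip $X_\sigma$ with the non-negative Lasso penalty for the first class and the Lasso penalty for the second.

All vectors $a_s$ and $a_{k+1}^\sigma$ have inner product $\langle y-\theta,\tilde\theta\rangle/h$ with $\tilde\theta$. Since $\theta\in\mathcal R$, this number is at most one, and for the second class it is at least $-1$. The same holds for $\langle u,\tilde\theta\rangle/b$. Thus both instances are compatible.

Let $\theta_\sigma=y-ha^\sigma_{k+1}$. This point has projection $w$ onto $V_0$ and distance $\delta_0$ from $V_0$. Hence $\theta_\sigma\in\mathcal R$, $h(\theta_\sigma)=h$ and $\langle a_{k+1}^\sigma,\theta_\sigma\rangle=1$. Moreover,

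$$h\langle a_s-a^\sigma_{k+1},\theta_\sigma\rangle=-m_s\gamma_s+\sum_{i=s}^k\gamma_i^2+\delta_k^2=-m_s\gamma_s+\delta_{s-1}^2=0 .$$

Every column with $j\ge1$ therefore has inner product one with $\theta_\sigma$. The first pair is feasible because $\theta_\sigma\in\mathcal R$, so $\theta_\sigma\in C$.

Put weight $h/2$ on both columns of a pair with $\bar x_j=a^\sigma_{k+1}$. This primal point satisfies (2), and hence $\hat\theta=\theta_\sigma$.

The two solutions are at distance $2\delta_k$, and the rule outputs the same center for both. Therefore $\rho_k\ge\delta_k$. Let $\kappa\to1$ and optimize over $\theta$. $\square$

### 3.2 Upper Bound

The rule maintains a subspace $V\supset V_0$ on which $X^\top$ is known. It therefore knows $P_VX$ and the closed convex cone

$$K_V=\{(P_VX\beta,t)\mid g(\beta)\le t\}.$$

By (1), $t\ge\|v\|$ for all $(v,t)\in K_V$.

The rule also maintains a polyhedron $H\subset V$ defined by cuts $\langle X\beta_i,w\rangle\le b_i$, where $X\beta_i\in V$ and $b_i\ge g(\beta_i)$. Initially $V=V_0$, and the cuts are $\langle u,w\rangle\le b$ and, for norms, $-\langle u,w\rangle\le b$.

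For $(w,\delta)\in V\times[0,\infty)$, write

$$h(w,\delta)=\langle y-w,w\rangle-\delta^2,\qquad \Gamma(w,\delta)=h(w,\delta)^2-\|y-w\|^2-\delta^2 .$$

We call $(w,\delta)$ a *candidate* if $w\in H$ and $(y-w,h(w,\delta))\in K_V$. By (2), the pair $(P_V\hat\theta,\operatorname{dist}(\hat\theta,V))$ is always a candidate.

Fix $\rho>0$. A candidate is *$0$-hard* if $\delta\ge\rho$. For $j\ge1$, it is *$j$-hard* if $\delta>0$, $\Gamma(w,\delta)>0$ and $\delta^{-2}+j/\Gamma(w,\delta)\le\rho^{-2}$.

**Lemma 3.** *Let $j\ge1$, and suppose that no candidate is $j$-hard. Then the rule can perform one round after which no candidate is $(j-1)$-hard.*

**(Proof)** We first describe all candidates that could be $(j-1)$-hard after the round. We then choose one query that excludes all of them, whatever the answer is.

For $p=(w,\gamma,\eta)\in V\times[0,\infty)^2$, put $\delta=\sqrt{\gamma^2+\eta^2}$, $h(p)=h(w,\delta)$ and $\Gamma(p)=\Gamma(w,\delta)$. Let $\mathcal K$ consist of the points $p$ such that $(w,\delta)$ is a candidate and

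- $\eta\ge\rho$, if $j=1$;
- $\eta>0$, $\Gamma(p)>0$ and $\eta^{-2}+(j-1)/\Gamma(p)\le\rho^{-2}$, if $j\ge2$.

*The set $\mathcal K$ is compact and convex.* The function $h(p)$ is concave, and $K_V$ is closed under increasing its last coordinate. Thus the candidate condition is closed and convex. It implies $h(p)\ge0$, which bounds $p$. For $j\ge2$, the remaining condition says that $\eta>\rho$ and

$$h(p)\ge\left\|\left(y-w,\ \gamma,\ \eta,\ \frac{\sqrt{j-1}\,\rho}{\sqrt{1-\rho^2/\eta^2}}\right)\right\| .$$

The last entry is a positive convex function of $\eta$ that diverges as $\eta\downarrow\rho$. So this condition is also closed and convex.

*Each point of $\mathcal K$ satisfies a strict inequality.* Put

$$m(p)=\sqrt{h(p)^2-\|y-w\|^2}=\sqrt{\Gamma(p)+\delta^2}.$$

We claim that

$$m(p)\gamma<\delta^2\qquad\text{for all }p\in\mathcal K. \tag{5}$$

Otherwise $m(p)>0$ and

$$\eta^2=\delta^2-\gamma^2\le\delta^2-\frac{\delta^4}{m(p)^2}=\frac{\delta^2\,\Gamma(p)}{\Gamma(p)+\delta^2}.$$

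Since $\eta\ge\rho$, this gives $\Gamma(p)>0$ and $\eta^{-2}\ge\delta^{-2}+1/\Gamma(p)$. Then $(w,\delta)$ is $j$-hard, contrary to the assumption.

*Choice of the query.* If $\mathcal K$ is empty, query $\beta=0$. Otherwise consider the continuous field $F(p)=(y-w,-m(p),0)$. By Brouwer's theorem, the map sending $p$ to the projection of $p-F(p)$ onto $\mathcal K$ has a fixed point $p=(w,\gamma,\eta)$. It satisfies $\langle F(p),p'-p\rangle\ge0$ for every $p'=(w',\gamma',\eta')\in\mathcal K$. Together with (5), this yields

$$\langle y-w,w'\rangle-m(p)\gamma'\ \ge\ \langle y-w,w\rangle-m(p)\gamma\ >\ h(p). \tag{6}$$

Since $(w,\delta)$ is a candidate, the rule can find $\beta$ with $P_VX\beta=y-w$ and $g(\beta)\le h(p)$. It queries $X\beta$ and then $X^\top X\beta$. By (1),

$$X\beta=y-w+\zeta,\qquad \zeta\perp V,\qquad\|\zeta\|\le m(p).$$

The rule replaces $V$ by $V+\mathbb R\zeta$ and adds the cut $\langle X\beta,\cdot\rangle\le h(p)$.

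*No hard candidate remains.* Suppose that a new candidate $(w'+\zeta',\eta')$ is $(j-1)$-hard, where $w'$ lies in the old space $V$ and $\zeta'\in\mathbb R\zeta$. Projecting onto the old space shows that $(w',\|\zeta'\|,\eta')\in\mathcal K$, since the values of $h$ and $\Gamma$ are unchanged. This is impossible if $\mathcal K$ is empty. Otherwise (6) gives

$$\langle X\beta,w'+\zeta'\rangle\ge\langle y-w,w'\rangle-m(p)\|\zeta'\|>h(p),$$

which violates the new cut. $\square$

**(Proof of the upper bound in Theorem 1)** Take $\rho>0$ such that $\rho^{-2}$ is smaller than the infimum in (3).

For an initial candidate $(w,\delta)$, put $\theta=w+\delta e$ with a unit vector $e\in\mathbb R^n$ orthogonal to $V_0$. The cone condition and $\tilde\theta\in C$ give $\langle y-\theta,\tilde\theta\rangle\le h(\theta)$, with absolute values for norms. Hence $\theta\in\mathcal R$, and $h(\theta)\ge0$. A $k$-hard candidate would thus contradict the choice of $\rho$.

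Apply Lemma 3 $k$ times. Afterwards every candidate has $\delta<\rho$.

In the coordinates $(w,s)$ with $s=\|w\|^2+\delta^2$, we have $h=\langle y,w\rangle-s$. The candidates therefore form a nonempty compact convex set in these coordinates. Let $(c,s_*)$ maximize the concave function $s-\|w\|^2$ on this set. First-order optimality gives

$$s-2\langle c,w\rangle+\|c\|^2\le s_*-\|c\|^2<\rho^2$$

for every candidate. For $(w,s)=(P_V\hat\theta,\|\hat\theta\|^2)$, the left-hand side is $\|\hat\theta-c\|^2$. Thus $\rho_k\le\rho$. $\square$

### 3.3 Relation to Dynamic EDPP

Define two numbers that are computable from the state:

$$\overline\Gamma=\big(h(\theta_c)+r\|y-2\theta_c\|\big)^2-\big(\|y-\theta_c\|-r\big)_+^2,$$

$$\underline\Gamma=\big(h(\theta_c)-r^2\big)^2-\|y-\theta_c\|^2-r^2 .$$

**Corollary 4.** *Suppose that $r>0$ and that $\theta_c+re\in\mathcal A$ for a unit vector $e\perp V_0$. Then*

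$$\frac1{r^2}+\frac k{\overline\Gamma}\ \le\ \frac1{\rho_k^2}\ \le\ \frac1{r^2}+\frac k{\underline\Gamma}.$$

*In particular, fix a problem with $\Gamma_*>0$ and let the duality gap of $(\tilde\beta,\tilde\theta)$ tend to zero, with $r>0$. Then, uniformly in $k\ge1$,*

$$\frac1{\rho_k^2}=\frac1{r^2}+(1+o(1))\frac k{\Gamma_*}.$$

**(Proof)** Since $\theta_c\in V_0$, every point of the dome is within distance $r$ of $V_0$. The identity

$$h(\theta_c+\xi)=h(\theta_c)+\langle y-2\theta_c,\xi\rangle-\|\xi\|^2$$

shows that $\Gamma\le\overline\Gamma$ at every point of the dome where $h\ge0$. This proves the left inequality. For the right inequality, evaluate (3) at $\theta_c+re$.

As the gap vanishes, $\tilde\theta\to\hat\theta$, $u\to y-\hat\theta$, and the dome shrinks to $\hat\theta$. Uniformly on the dome, $\langle u,\theta\rangle$, $\langle y-\theta,\tilde\theta\rangle$ and $h(\theta)$ tend to $g(\hat\beta)>\|y-\hat\theta\|$. The whole dome therefore eventually lies in $\mathcal A$, for either class. Both $\overline\Gamma$ and $\underline\Gamma$ tend to $\Gamma_*$. $\square$

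Thus $\rho_k/r\to1$ whenever $k=o(\Gamma_*/r^2)$. Guaranteeing half the Dynamic EDPP radius takes $(3+o(1))\Gamma_*/r^2$ rounds.

### 3.4 Comparison to Earlier Complexity Bounds

Ndiaye et al. (2020) bound the time a given solver needs to identify the active set by screening. They do not bound the power of arbitrary rules.

The closest lower bounds concern matrix games. Kornowski and Shamir (2024) prove that finding a linear separator with margin $\gamma$ requires $\tilde\Omega(\gamma^{-2/3})$ products. Karmarkar et al. (2026) match this up to logarithmic factors, and Wu and Fang (2026) prove lower bounds for randomized algorithms. These results start without a primal-dual pair and leave constants and logarithms undetermined. They therefore cannot decide whether the radius of a given safe region is optimal.

The telescoping matrix in Appendix A.1 follows Kornowski and Shamir. We combine it with the weights (4) and an exact normalization of the columns, which makes the loss arbitrarily small.

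Exact minimax values are known for smooth convex minimization (Drori, 2017), including values conditional on the observed history (Grimmer et al., 2024). Theorem 1 is a result of that kind for safe regions. The variational inequality used in Lemma 3 is the classical one of Hartman and Stampacchia (1966).

## 4 Lower Bound for Lasso with Few Features

The instances behind Theorem 1 have exponentially many features in $k$. In this section, we show that first-order optimality persists with $O(k)$ features, with randomization, and with access to coordinate descent.

In one *pass*, a rule chooses $\xi$ and visits $j=1,\dots,d$ in order. At feature $j$ it sees $\langle x_j,\xi\rangle$, chooses a scalar $t_j$, and replaces $\xi$ by $\xi+t_jx_j$. It sees $\xi$ at the end. A product with $X$, a product with $X^\top$, and an epoch of cyclic coordinate descent each take one pass.

Throughout this section, $\mathcal A$ is defined for the class of norms.

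**Theorem 5.** *Let $\theta_+,\theta_-\in\mathcal A$ lie on the sphere, with $\Gamma(\theta_\pm)\ge\Gamma_0>0$. For $k\ge1$ and $0<\epsilon\le1/8$, put*

$$N=4k+1,\qquad \Delta=\frac{12N^{3/2}r^2}{\epsilon^2\sqrt{\Gamma_0}}.$$

*There are distributions $\mu_+,\mu_-$ on compatible Lasso instances with $16N+2$ unit-norm features and $n+4N+1$ samples such that:*

1. *The information seen by any randomized rule in $k$ passes has the same law under $\mu_+$ and $\mu_-$. This remains true if a fixed feature is appended.*
2. *Under $\mu_\sigma$, with probability at least $1-2\epsilon$, we have $\|\hat\theta-\theta_\sigma\|\le\Delta$. On the same event, $\hat\theta=\theta_\sigma$ if $\theta_\sigma=\tilde\theta$.*

Theorem 5 is proved in Appendix A.2. It uses the invisibility of the determinant of a Haar orthogonal matrix, which Augustino et al. (2026) used for lower bounds in quantum convex optimization.

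**Corollary 6.** *Suppose that $\mathcal R^{\rm DS}\subset\mathcal A$, and let $\Gamma_0$ be the minimum of $\Gamma$ on the dome. Consider any randomized rule that makes $k$ passes.*

*(a) On some compatible Lasso instance, its estimate of $\hat\theta$ has error at least $r-\Delta$ with probability at least $1/2-2\epsilon$.*

*(b) Suppose that, on every instance, the rule eliminates a feature that is nonzero in all solutions with probability at most $\epsilon$. Let $x\in\mathbb R^n$ be a unit vector satisfying*

$$|\langle x,\tilde\theta\rangle|<1,\qquad \max_{\theta\in\mathcal R^{\rm DS}}|\langle x,\theta\rangle|>1+\Delta .$$

*Then there is a compatible instance with $\hat\theta=\tilde\theta$ in which $x$ is an inactive feature, but the rule eliminates $x$ with probability at most $4\epsilon$.*

**(Proof)** For (a), take $\theta_\pm=\theta_c\pm re$ with a unit vector $e\perp V_0$. The open balls of radius $r$ around these points are disjoint, and the output has the same law under $\mu_\pm$. For one sign $\sigma$, the output lies outside the ball around $\theta_\sigma$ with probability at least $1/2$. Now apply item 2 of Theorem 5.

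For (b), take $\theta_-=\tilde\theta$, and let $\theta_+$ be an extreme point of the dome maximizing $|\langle x,\theta\rangle|$. Extreme points lie on the sphere, because any other point can be moved in both directions orthogonally to $u$. Append $x$ to the instances of Theorem 5.

Under $\mu_+$, with probability at least $1-2\epsilon$, the dual solution without $x$ violates the constraint of $x$. In that case $x$ is nonzero in every solution of the enlarged problem. The rule therefore eliminates $x$ with probability at most $3\epsilon$ under $\mu_+$, and hence also under $\mu_-$.

Under $\mu_-$, we have $\hat\theta=\tilde\theta$ with probability at least $3/4$, and then $x$ is inactive. Conditioning on this event gives the required instance. $\square$

The hypothesis $\mathcal R^{\rm DS}\subset\mathcal A$ holds near convergence, as shown in the proof of Corollary 4. Dynamic Sasvi eliminates $x$ when the maximum in (b) is below $1$. Thus $k$ passes can raise this threshold by only $O(k^{3/2}r^2)$ in the worst case, even when the given dual point is already optimal.

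In these instances $\|X^\top\tilde\theta\|_\infty=1$. The conclusion therefore also holds when $\tilde\theta$ is known to be the usual rescaled residual.

## 5 Implementation

The rule of Section 3.2 solves a variational inequality in each round, and we make no claim about its running time. In this section, we give a closed-form rule that attains the left inequality of Corollary 4.

Its update is a relaxed greedy step. Such steps, and the quantity $g(\beta)^2-\|X\beta\|^2$ in their analysis, go back to Maurey, Jones (1992) and Barron (1993). A penalized version appears in Huang et al. (2008). Here the step sizes are set by the Dynamic EDPP radius.

> **Algorithm 1: Refinement of Dynamic EDPP**
>
> 1. Initialize $v\leftarrow y-\theta_c$ and $\tau\leftarrow r^2$.
> 2. Repeat $k$ times:
>    - Set $\lambda\leftarrow\tau/(\tau+\overline\Gamma)$ and $z\leftarrow y-(1-\lambda)v$.
>    - Choose $\beta$ maximizing $\langle X^\top z,\beta\rangle$ subject to $g(\beta)\le1$.
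>    - Set $t\leftarrow(\langle X^\top z,\beta\rangle-1)_+$.
>    - Update $v\leftarrow(1-\lambda)v+tX\beta$ and $\tau\leftarrow(1-\lambda)\tau$.
> 3. Output the ball with center $y-v$ and radius $\sqrt\tau$.

**Theorem 7.** *If $r>0$ and $\overline\Gamma>0$, Algorithm 1 uses $k$ rounds and returns a safe ball with $1/\tau=1/r^2+k/\overline\Gamma$.*

**(Proof)** The vector $X^\top v$ is initially known. It can be updated by querying $X\beta$ and $X^\top X\beta$, so each iteration takes one round.

Write $\hat v=y-\hat\theta$ and $\hat h=g(\hat\beta)$. We show that $\|\hat v-v\|^2\le\tau$ throughout. This holds initially. In one iteration, put

$$D=z-\hat\theta=(1-\lambda)(\hat v-v)+\lambda\hat v.$$

Dual feasibility gives $\langle D,X\beta\rangle\ge\langle z,X\beta\rangle-1$. The choice of $\beta$ and (2) give $\langle D,\hat v\rangle\le\hat ht$. Since $\|X\beta\|\le1$, the new squared error satisfies

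$$\begin{aligned}\|D-tX\beta\|^2&\le\|D\|^2-t^2\\&=(1-\lambda)^2\|\hat v-v\|^2+2\lambda\langle D,\hat v\rangle-\lambda^2\|\hat v\|^2-t^2\\&\le(1-\lambda)^2\tau+\lambda^2\big(\hat h^2-\|\hat v\|^2\big)\\&\le(1-\lambda)^2\tau+\lambda^2\overline\Gamma=(1-\lambda)\tau .\end{aligned}$$

Finally, each iteration increases $1/\tau$ by $1/\overline\Gamma$. $\square$

For Lasso, $\beta$ is a signed coordinate vector. One iteration then needs one column of $X^\top X$ and $O(n+d)$ further operations.

## 6 Conclusion

In this paper, we determined exactly how far additional matrix-vector products can reduce the worst-case Dynamic EDPP radius. Near convergence, each round adds $(1+o(1))/\Gamma_*$ to the inverse squared radius, and a closed-form rule achieves this gain. We also proved that the Dynamic Sasvi test is optimal to first order against randomized rules on small Lasso instances.

These are worst-case statements, and additional structure in the design may allow stronger screening. The exact minimax radius for a prescribed number of features, or for randomized rules, remains open.

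## Appendix A: Proof of Theorems

### A.1 Proof of Lemma 2

The following lemma lets us normalize columns whose norms have not yet been decided.

**Lemma 8.** *Let $\epsilon>0$, and let $z_j\in\mathbb R^k$ for $j$ in a finite set $T$. Call $c\in\mathbb R^T$ balanced if $\sum_jc_jz_j=0$. There are a set $I\subset T$ with $|I|\le2k\lceil\sqrt{k^3/\epsilon}\rceil$ and a vector $\alpha\in[0,\epsilon]^I$ with the following property. For every $\ell\in[0,1]^{T\setminus I}$, some matrix with at most $2k+1$ rows, all balanced, has squared column norms $\alpha$ on $I$ and $\ell$ on $T\setminus I$.*

**(Proof)** By Cramer's rule, every member of a finite family has coordinates in $[-1,1]$ in a maximum-volume basis chosen from that family. Put $t=\lceil\sqrt{k^3/\epsilon}\rceil$. Remove $2t$ such bases successively, each for the span of the vectors still present, and let $I$ be the union of their index sets. Write $R=T\setminus I$ and $U=\operatorname{span}\{z_j\mid j\in R\}$.

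Average the coordinate maps of the first $t$ bases, and separately those of the last $t$. This gives linear maps $L',L'':U\to\mathbb R^T$ with disjoint supports in $I$. They satisfy

$$\sum_i(L'z)_iz_i=\sum_i(L''z)_iz_i=z.$$

Hence $L=L'-L''$ has balanced values, and $\|Lz_j\|_\infty\le1/t$ for $j\in R$.

Let $J\subset R$ index a maximum-volume basis of $U$. Define

$$\Sigma=\frac{k^2}4\sum_{l\in J}z_lz_l^\top,\qquad \alpha=\operatorname{diag}(L\Sigma L^\top).$$

The entries of $\alpha$ are at most $k^3/(4t^2)\le\epsilon$.

Given $\ell$, take as the first row a vertex $c$ of the polytope of balanced vectors supported on $R$ with $|c_j|\le\sqrt{\ell_j}$. The deficits $d_j=\ell_j-c_j^2\in[0,1]$ are nonzero for at most $k$ indices. For each such index, add the balanced row

$$\sqrt{d_j}\,\big(e_j-\tfrac12(L'+L'')z_j\big).$$

The squared column norms on $R$ now equal $\ell$. Since $L'$ and $L''$ have disjoint supports, those on $I$ equal $\operatorname{diag}(L\Sigma'L^\top)$, where $\Sigma'=\frac14\sum_jd_jz_jz_j^\top$.

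Each $j\in R$ satisfies $z_jz_j^\top\preceq k\sum_{l\in J}z_lz_l^\top$, so $\Sigma'\preceq\Sigma$. Write $\Sigma-\Sigma'=\sum_{i\le k}w_iw_i^\top$ with $w_i\in U$, and add the rows $Lw_i$. $\square$

**(Proof of Lemma 2)** Choose $\epsilon>0$ with $(1+2\epsilon)^2\kappa^2\le1-\epsilon$. Since $\|u\|\le b$, we can fix $\pi_0\perp V_0$ such that $u/b\pm\pi_0$ have unit norm. The remaining vectors $\bar x_j$ and $\pi_j$ will be the columns of

$$\bar X=\sum_{s=1}^ka_s(f_{s-1}-f_s)^\top+a^\sigma_{k+1}f_k^\top,\qquad \Pi=\sum_{s=1}^{k+1}E_sG_s. \tag{7}$$

Write $\ell_j=1-\|\bar x_j\|^2$.

Let $\beta_s,\xi_s$ be the queries in round $s$. Let $\beta_s',\beta_s''\in\mathbb R^M$ be the sums and differences of the coefficients of $\beta_s$ within the pairs $j\ge1$. These pairs contribute $\bar X\beta_s'+\Pi\beta''_s$ to $X\beta_s$.

*Construction.* Start with $f_0=\mathbf 1$, $S_0=T_0=\{1,\dots,M\}$ and $\alpha_0=0$. After seeing $\beta_s$, perform the following steps.

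1. Apply Lemma 8 to the vectors $(\beta''_{1,j},\dots,\beta''_{s,j},0,\dots,0)$, $j\in T_{s-1}$. This gives $I_s$ and $\alpha_s$, which we extend by zeros. Put $T_s=T_{s-1}\setminus I_s$.
2. Consider the polytope of vectors supported on $S_{s-1}\setminus I_s$, with entries in $[-\epsilon,1]$, that are orthogonal to $\mathbf 1,\beta'_1,\dots,\beta'_s$. It contains zero. Let $f_s$ be a vertex, and put $S_s=\{j\mid f_{s,j}=1\}$.
3. Choose $G_s$ with rows orthogonal to $\beta''_1,\dots,\beta''_{s-1}$ and with squared column norms $\alpha_{s-1}+(\ell-\alpha_s)\mathbf 1_{I_s}$.
4. Choose $q_s$ and the columns of $E_s$ to be orthonormal and orthogonal to $V_0$, $\pi_0$, all earlier such vectors, and $\xi_1,\dots,\xi_{s-1}$.

After round $k$, choose $G_{k+1}$ with rows orthogonal to all $\beta_s''$ and with squared column norms $\alpha_k+\ell\mathbf 1_{T_k}$. Choose $q_{k+1}$ and $E_{k+1}$ as in step 4. A total of $n+O(k^2)$ coordinates suffices.

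*The steps are well defined.* If $j$ first leaves the sets $S_s$ in round $s$, then

$$\bar x_j=(1-f)a_s+fa_{s+1},\qquad f=f_{s,j}\in[-\epsilon,1),$$

where $a_{k+1}=a^\sigma_{k+1}$. If $j\in S_k$, then $\bar x_j=a^\sigma_{k+1}$. In both cases $\|\bar x_j\|\le(1+2\epsilon)\kappa$, so $\ell_j\in[\epsilon,1]$. The value of $\ell_j$ does not depend on $\sigma$ or on the choice of the orthonormal vectors.

For $j\in I_s$, we have $f_{t,j}=0$ for all $t\ge s$, so $\ell_j$ is already determined in step 3. Lemma 8, as applied in the preceding round, therefore supplies $G_s$ for $2\le s\le k+1$. For $s=1$ there is no constraint, and one row suffices.

The squared column norms of the $G_s$ sum to $\ell$. Hence all columns $\bar x_j\pm\pi_j$ have unit norm.

*A hidden column survives.* At most $k+1$ coordinates of $f_s$ on $S_{s-1}\setminus I_s$ lie strictly between $-\epsilon$ and $1$. Since the coordinates sum to zero,

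$$|S_s|\ge\frac{\epsilon}{1+\epsilon}\big(|S_{s-1}|-|I_s|\big)-(k+1).$$

The bound on $|I_s|$ does not depend on $M$. Thus $S_k\ne\emptyset$ when $M$ is large enough in terms of $k$ and $\epsilon$.

*The answers are consistent.* The initial products depend only on $u$ and on $P_{V_0}a_s=(y-w)/h$. In (7), the term containing $a^\sigma_{k+1}$ and all terms with index greater than $s$ annihilate $\beta_s'$ or $\beta_s''$, respectively. So $X\beta_s$ is determined in round $s$.

For $t>s$, we have $E_t^\top\xi_s=0$ and $\langle a_t,\xi_s\rangle=\langle v_s,\xi_s\rangle/h$. The later terms of $\bar X^\top\xi_s$ therefore telescope to $f_s\langle v_s,\xi_s\rangle/h$. So $X^\top\xi_s$ is also determined in round $s$. No answer depends on $\sigma$. $\square$

### A.2 Proof of Theorem 5

**(Proof)** *A block with two behaviors.* For an orthogonal matrix $Q\in O(N)$, put $\nu=\epsilon/(2N)$. Let $Z(Q)$ be the following $4N$ vectors in $\mathbb R^{2N}$:

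$$\nu(e_1,0)\pm\tfrac12(e_i,e_i),\qquad \nu(e_1,0)\pm\tfrac12(e_i,Qe_i),\qquad i=1,\dots,N.$$

Their norms are at most one and do not depend on $Q$. The Gram matrix of the second family does not depend on $Q$ either.

Since $N$ is odd, a Haar matrix in $SO(N)$ fixes a unit vector $p$, which is uniformly distributed up to sign. The density of a coordinate of a uniform unit vector is at most $\sqrt{N/(2\pi)}$. Hence $|p_1|\ge\epsilon/\sqrt N$ with probability at least $1-\epsilon$. On this event the block behaves as follows.

- If $\det Q=1$, take $Qp=p$. Then $\omega=(p,-p)/(\nu p_1)$ has inner product one with every member of $Z(Q)$, and $\|\omega\|\le2\sqrt2N^{3/2}/\epsilon^2$.
- If $\det Q=-1$, take $p$ fixed by $\operatorname{diag}(-1,1,\dots,1)Q$. Then $Qp=p-2p_1e_1$, and
$$\sum_ip_i(e_i,Qe_i)-\sum_i(Qp)_i(e_i,e_i)=2p_1(e_1,0).$$
Thus $-\nu(e_1,0)$ is a combination of the vectors $\frac12(e_i,e_i)$ and $\frac12(e_i,Qe_i)$ with coefficients of $\ell_1$ norm at most $2\sqrt N\nu/|p_1|\le1$. Hence $0\in\operatorname{conv}Z(Q)$.

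*The instances.* Put

$$a_\pm=\frac{y-\theta_\pm}{h(\theta_\pm)},\qquad \eta_\pm=\sqrt{1-\|a_\pm\|^2}=\frac{\sqrt{\Gamma(\theta_\pm)}}{h(\theta_\pm)}.$$

Because $\theta_\pm$ lie on the sphere, $\langle a_\pm,\tilde\theta\rangle=\langle a_\pm,\theta_\pm\rangle=1$.

Take the vector $u/b$, the block $a_++\eta_+Z(-Q)$ and the block $a_-+\eta_-Z(Q)$. The two sets $Z(\cdot)$ are placed in separate new copies of $\mathbb R^{2N}$. Replace each resulting vector $x$ by the two columns $x\pm\sqrt{1-\|x\|^2}\,e_*$, where $e_*$ is one further coordinate. Within each block, list the columns that depend on $Q$ consecutively.

With $\tilde\beta=(b/2,b/2,0,\dots,0)$, this is a compatible instance of the stated size. Let $\mu_\sigma$ be its law when $Q$ is Haar distributed conditionally on $\det Q=\sigma$.

*Indistinguishability.* The initial information does not depend on $Q$. Consider the part of a pass that crosses the $Q$-dependent columns of one block. One product with $Q^\top$ gives their inner products with the incoming vector $\xi$. Their known Gram matrix accounts for all subsequent updates, and one product with $Q$ gives the outgoing vector. Thus $k$ passes can be simulated by $4k=N-1$ products with $Q$ or $Q^\top$. A fixed appended feature requires no further product.

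Fix the random seed, and let $Q$ be Haar distributed on $O(N)$. Each product reveals one pair $(v,Qv)$. The transcript therefore specifies $Q$ on a subspace $U$ of dimension at most $N-1$, and imposes no other condition. By Haar invariance, applied successively to the queries, the conditional law of $Q$ is uniform on a coset of $O(U^\perp)$. Both determinants have conditional probability $1/2$. The transcript is thus independent of $\det Q$, which proves item 1.

*Location of the solution.* Consider $\mu_+$; the other case is symmetric. Here $\det Q=1$ and $\det(-Q)=-1$. With probability at least $1-2\epsilon$, we have $0\in\operatorname{conv}Z(-Q)$, and the vector $\omega$ above exists for $Z(Q)$.

On this event, $a_+$ is a convex combination of columns. Hence $\langle a_+,\hat\theta\rangle\le1$, that is,

$$\langle y-\theta_+,\hat\theta-\theta_+\rangle\le0. \tag{8}$$

Define

$$\theta'=\theta_+-\frac{\langle a_-,\theta_+\rangle-1}{\eta_-}\,\omega .$$

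Every column in either block has inner product one with $\theta'$, and $|\langle u,\theta'\rangle|\le b$. Thus $\theta'\in C$. By (8) and $\omega\perp\mathbb R^n$,

$$\|\hat\theta-\theta_+\|^2\le\|y-\hat\theta\|^2-\|y-\theta_+\|^2\le\|y-\theta'\|^2-\|y-\theta_+\|^2=\|\theta'-\theta_+\|^2 .$$

Using the equation of the sphere at $\theta_-$ and then at $\theta_+$, we obtain

$$h(\theta_-)\big(\langle a_-,\theta_+\rangle-1\big)=\langle y-\theta_-,\theta_+-\tilde\theta\rangle=\langle\theta_+-\theta_-,\theta_+-\tilde\theta\rangle .$$

The points $\theta_+$, $\theta_-$ and $\tilde\theta$ belong to the dome, so the last expression has absolute value at most $4r^2$. It vanishes if $\theta_+=\tilde\theta$. Therefore

$$\|\hat\theta-\theta_+\|\le\frac{4r^2\|\omega\|}{\sqrt{\Gamma_0}}\le\Delta,$$

and the distance is zero if $\theta_+=\tilde\theta$. This proves item 2. $\square$
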